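\documentclass[a4paper,11pt,abstract=true]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\FF}{\widehat{\mathbb{F}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\eins}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A converse to the continuity method for Marcinkiewicz--Zygmund and ordinary strong laws of plug-in estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Strong laws for plug-in estimators are often proved by combining a strong law for the empirical distribution function with (H\"older) continuity of the statistical functional. It is shown that for monotone functionals this method has a converse. Fix the marginal distribution and $r\in[0,1/2)$. A strong law, with any normalization, holds for all stationary sequences whose $\alpha$-mixing exponent exceeds $r/(1-r)$ if and only if it follows deterministically from the corresponding Glivenko--Cantelli rate and the boundedness of a single empirical moment. Consequently Marcinkiewicz--Zygmund laws force a form of H\"older continuity, and laws proved under $\beta$-mixing extend to all stationary sequences with the same Glivenko--Cantelli rate. Necessary and sufficient conditions are derived for L-functionals, law-invariant coherent risk measures and V-functionals with monotone kernels.
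\end{abstract}

\section{Introduction}\label{sec:intro}

Let $(X_i)_{i\in\N}$ be a strictly stationary sequence of real random variables with distribution function $F$, let $\widehat F_n$ be the empirical distribution function of $X_1,\ldots,X_n$, and let $T$ be a real-valued statistical functional. A strong law for the plug-in estimator is a statement of the form
\begin{equation}\label{law}
 a_n\,|T(\widehat F_n)-T(F)|\longrightarrow0\qquad\pr\text{-a.s.}
\end{equation}
The choice $a_n=1$ gives an ordinary strong law of large numbers (SLLN), and $a_n=n^{r'}$ with $r'>0$ gives a Marcinkiewicz--Zygmund law (MZ-SLLN). Z\"ahle \cite{Z} obtains such laws from two separate ingredients. The first is an almost sure rate $n^{-r}$ for $\widehat F_n-F$ in a uniform or weighted sup-norm. The second is H\"older-$\gamma$ continuity of $T$ at $F$ for that norm. Together they yield $r'=r\gamma$. We call this the \emph{continuity method}.

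The method looks wasteful. It needs control of $T$ along all deterministic sequences approaching $F$, while (\ref{law}) concerns only typical sample paths. This article asks whether anything is really lost: \emph{if (\ref{law}) holds for all sequences with marginal $F$ and a given mixing rate, must $T$ be correspondingly continuous at $F$?}

The answer is affirmative for every $F$ and every monotone $T$, provided the weight function enters through a moment and not through the norm. Monotone functionals include quantiles, L-functionals, M-functionals with monotone scores, the Hodges--Lehmann functional and all law-invariant monetary risk measures. No smoothness or convexity is required.

We now fix the terminology. All stationary sequences below have the same marginal $F$, which is concentrated on the interval $S:=\{x:F(x)>0,\ F(x-)<1\}$. Let $\FF_n$ be the set of empirical distribution functions of $n$ points of $S$, and let $\FF:=\bigcup_n\FF_n$. Note that $\FF_n\subset\FF_{kn}$. The functional $T$ is defined on $\FF\cup\{F\}$ and is assumed to be a Borel function of the sample. It is \emph{monotone} if $T(G)\le T(H)$ for all $G,H\in\FF$ with $G\ge H$ pointwise.

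An \emph{$F$-weight} is a function $\phi:S\to[1,\infty)$ with $\int\phi\,dF<\infty$ which is the sum of a nonincreasing and a nondecreasing function, both nonnegative. A sequence $(F_k)\subset\FF$ is \emph{$\phi$-bounded} if $\sup_k\int\phi\,dF_k<\infty$. A nonnegative monotone $F$-integrable function is automatically finite on $S$. So countably many $F$-weights $\phi_j$ can be \emph{merged} into the $F$-weight $1+\sum_j2^{-j}\phi_j/\int\phi_j\,dF$, which dominates a multiple of each. For distribution functions $G,H$ on $S$ we have
\begin{equation}\label{dom}
 G\le cH\ \text{ and }\ 1-G\le c(1-H)\quad\Longrightarrow\quad\int\phi\,dG\le c\int\phi\,dH .
\end{equation}
Finally, $G^\leftarrow$ is the left-continuous inverse of $G$, and $G^{[n]}:=\lfloor nG+\frac12\rfloor/n\in\FF_n$ is the empirical distribution function of the points $G^\leftarrow((i-\frac12)/n)$. This \emph{rounding} satisfies $\|G^{[n]}-G\|_\infty\le1/(2n)$ and, by (\ref{dom}), $\int\phi\,dG^{[n]}\le2\int\phi\,dG$.

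Section \ref{sec:main} contains the general results, and Section \ref{sec:app} applies them to the three families of functionals studied in \cite{Z}. The general results are proved in Sections \ref{sec:p1}--\ref{sec:p3}.

\section{Strong laws for $T(\widehat F_n)$ and continuity of $T$}\label{sec:main}

Write $\alpha(n)$ and $\beta(n)$ for the usual coefficients of strong mixing and absolute regularity, so that $\alpha(n)\le\beta(n)$; see \cite{Rio00}. For $r\in[0,\frac12)$, let $\M_r$ be the class of all stationary sequences with marginal $F$ such that
\[
 \alpha(n)=O(n^{-\vartheta})\quad\text{for some }\vartheta>r/(1-r).
\]

\begin{theorem}\label{thm:mz}
Let $T$ be monotone, $r\in[0,\frac12)$, and $(a_n)$ any sequence of positive numbers. The following are equivalent.
\begin{itemize}
\item[(i)] (\ref{law}) holds for every sequence in $\M_r$.
\item[(ii)] (\ref{law}) holds for every stationary sequence with $\beta(n)=O(n^{-\vartheta})$ for some $\vartheta>r/(1-r)$.
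\item[(iii)] There is an $F$-weight $\phi$ such that $a_n|T(F_n)-T(F)|\to0$ for every deterministic $\phi$-bounded sequence with $F_n\in\FF_n$ and $\|F_n-F\|_\infty=O(n^{-s})$ for some $s>r$.
\item[(iv)] (\ref{law}) holds for every stationary sequence, mixing or not, with $\|\widehat F_n-F\|_\infty=O(n^{-s})$ $\pr$-a.s.\ for some $s>r$.
\end{itemize}
\end{theorem}

The implications (iii)$\Rightarrow$(iv)$\Rightarrow$(i) are the continuity method, with the ergodic theorem supplying $\phi$-boundedness. Other uses of the method can be found in \cite{DM,KSZ15}. The substance of the theorem is (ii)$\Rightarrow$(iii). It shows, for example, that a law proved by a coupling argument for the $\beta$-mixing class in (ii) also holds under $\alpha$-mixing, and under long memory whenever the required Glivenko--Cantelli rate is available.

We know of no earlier converse for general functionals with a fixed marginal. Converses of Hampel's theorem \cite{Hampel,KSZ14} and minimax lower bounds \cite{DL} also lead to continuity properties, but they vary the marginal and assume uniformity in it. With a fixed marginal, the closest results are the sharp mixing conditions of Berbee \cite{Berbee} and Rio \cite{Rio95} for sample means. For that functional they are finer than Theorem \ref{thm:mz}, which does not address the boundary case $\vartheta=r/(1-r)$.

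We turn to H\"older continuity. For a sequence $(F_k)\subset\FF\setminus\{F\}$ with $t_k:=\|F_k-F\|_\infty\to0$, say that $T$ is \emph{H\"older-$\gamma$ along $(F_k)$} if $|T(F_k)-T(F)|=O(t_k^\gamma)$. The sequence has \emph{polynomial size} if $F_k\in\FF_{n_k}$ with $n_k=O(t_k^{-A})$ for some $A>0$.

\begin{theorem}\label{thm:hoelder}
Let $T$ be monotone and $\gamma>0$. The following are equivalent.
\begin{itemize}
\item[(i)] For every $r\in(0,\frac12)$ and every sequence in $\M_r$, we have $n^{r\gamma}|T(\widehat F_n)-T(F)|\to0$ $\pr$-a.s.
\item[(ii)] There is an $F$-weight $\phi$ such that, for every $\gamma'\in(0,\gamma)$, $T$ is H\"older-$\gamma'$ along all $\phi$-bounded sequences of polynomial size.
\end{itemize}
The words ``of polynomial size'' may be deleted if there are $\delta>0$ and an $F$-weight $\psi$ such that, for every $M$,
\begin{equation}\label{apriori}
 |T(G)-T(H)|\le C_M\|G-H\|_\infty^{\delta}\quad\text{for all }G,H\in\FF\text{ with }\textstyle\int\psi\,dG,\int\psi\,dH\le M.
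\end{equation}
\end{theorem}

If no mixing rate is prescribed, the sample size disappears from the criterion.

\begin{theorem}\label{thm:slln}
Let $T$ be monotone. The following are equivalent.
\begin{itemize}
\item[(i)] The SLLN holds for every stationary ergodic sequence.
\item[(ii)] The SLLN holds for every stationary $\beta$-mixing sequence.
\item[(iii)] There is an $F$-weight $\phi$ such that $T(F_k)\to T(F)$ for every $\phi$-bounded sequence $(F_k)\subset\FF$ with $\|F_k-F\|_\infty\to0$.
\end{itemize}
\end{theorem}

Condition (iii) is closely related to continuity for a $\psi$-weak topology, as studied in \cite{KSZ14,Z15}. The next remarks explain the form of the three theorems.

\begin{remark}
Monotonicity cannot be omitted. Let $F$ be uniform on $(0,1)$, and let $T(G)$ be the mass which $G$ gives to the rationals. Then $T(\widehat F_n)=T(F)=0$ a.s., but $T(F^{[n]})=1$.
\end{remark}

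\begin{remark}
The converse is false for the weighted norms $\|h\|_\phi=\|h\phi\|_\infty$ of \cite{Z}. Let $T$ be the mean and $1-F(x)=e/(x\log^2x)$ for $x\ge e$. The SLLN holds for all ergodic sequences. Let $\phi$ be a weight function in the sense of \cite{Z}, nondecreasing on $[x_0,\infty)$, with $\int\phi\,dF<\infty$. Since $\int^\infty\sqrt{F'}\,dx=\infty$, the Cauchy--Schwarz inequality gives $\int^\infty dx/\phi=\infty$. For small $\delta$, replace $1-F$ by $\max\{1-F,\delta/\phi\}$ on $[x_0,R)$. This moves $F$ by at most $\delta$ in $\|\cdot\|_\phi$, while the mean tends to infinity with $R$. Rounding shows that $T$ is not $\|\cdot\|_\phi$-continuous at $F$ along $\FF$.
\end{remark}

\begin{remark}
The size restriction in Theorem \ref{thm:hoelder} is needed in general. Let $F$ be uniform on $(0,1)$. Put $T(G):=1$ if $G(1-\frac1k)\le1-\frac2k$ and $G(1-e^{-k})<1$ for some integer $k\ge3$, and $T(G):=0$ otherwise. This functional is monotone, and $T(F)=0$. If $G\in\FF_n$, $\int(1-x)^{-1/2}dG\le M$ and $T(G)=1$, then $\|G-F\|_\infty\ge1/(2\log(Mn))$. Thus (\ref{law}) holds on $\M_0$ for every $(a_n)$.

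On the other hand, let $G_k(x):=\max\{3x-2,\,x-\frac2k,\,0\}$ on $[0,1]$. Sufficiently fine roundings of $G_k$ converge to $F$, are $\phi$-bounded for every $\phi$, and have $T=1$. By Theorem \ref{thm:slln}, even the SLLN fails for some $\beta$-mixing sequence.
\end{remark}

\section{Exact strong laws for particular functionals $T$}\label{sec:app}

For sufficiency we use the following consequence of Theorem \ref{thm:hoelder} and merging. Suppose that for each $\gamma<\gamma_0$ there is an $F$-weight $\phi$ such that $T$ is H\"older-$\gamma$ along $\phi$-bounded sequences. Then the MZ-SLLN holds on $\M_r$ with every exponent $r'\in(0,\infty)$ satisfying $r'\le r\gamma_0$. For necessity we insert deterministic test sequences into Theorem \ref{thm:mz}(iii).

\subsection{L-functionals}

Let $K$ be a distribution function on $[0,1]$ with $K(0)=0$, and let
\[
 \mathcal L(G):=\int_0^\infty\big(1-K(G(x))\big)\,dx-\int_{-\infty}^0K(G(x))\,dx,
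\]
where both integrals are assumed finite for $G=F$. We suppose that, for some $c\ge1$ and all small $v>0$,
\begin{equation}\label{doubling}
 K(2v)\le cK(v),\qquad 1-K(1-2v)\le c\,\big(1-K(1-v)\big).
\end{equation}
This covers trimming and power behavior at the endpoints. Away from the endpoints $K$ is arbitrary. With $h_t:=\min\{t,F,1-F\}$, define
\[
 \omega(t):=\int_\R\big(K(F+h_t)-K(F-h_t)\big)\,dx,\qquad
 \gamma_*:=\liminf_{t\downarrow0}\frac{\log\omega(t)}{\log t}\in[0,\infty].
\]

\begin{theorem}\label{thm:L}
Assume (\ref{doubling}), and let $r\in(0,\frac12)$ and $r'>0$. Then $n^{r'}|\mathcal L(\widehat F_n)-\mathcal L(F)|\to0$ $\pr$-a.s.\ for every sequence in $\M_r$ if and only if $r'\le r\gamma_*$.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Let $0<\gamma<\gamma_*$, so that $\omega(t)=O(t^\gamma)$. For small $\eta>0$, consider the $F$-weight $\phi(x):=F(x)^{\eta-1}+(1-F(x-))^{\eta-1}$. If $\int\phi\,dG\le M$, then $G\le MF^{1-\eta}$ and $1-G\le M(1-F)^{1-\eta}$.

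Let $t:=\|G-F\|_\infty$ be small. The set $\{t<F<1-t\}$ contributes at most $\omega(t)$ to $\int|K(G)-K(F)|\,dx$. On $\{0<F\le t\}$, (\ref{doubling}) bounds the integrand by a constant times $F^{-D\eta}K(F)$, where $D:=\log_2c$. Since $\int_{\{F\le u\}}K(F)\,dx\le\omega(u)$ for $u\le\frac12$, this set contributes $O(\sum_{j\ge0}(2^{-j}t)^{\gamma-D\eta})$. The upper tail is treated in the same way, and the integrand vanishes where $F\in\{0,1\}$. Thus $\mathcal L$ is H\"older-$(\gamma-D\eta)$ along $\phi$-bounded sequences.

\emph{Necessity.} Fix $s\in(r,1)$, put $t:=n^{-s}$, and let
\[
 F_n^+:=\big(\min\{3F,\,F+2t,\,1\}\big)^{[n]},\qquad F_n^-:=\big(\max\{3F-2,\,F-2t,\,0\}\big)^{[n]}.
\]
By (\ref{dom}), both sequences are admissible in Theorem \ref{thm:mz}(iii), whatever $\phi$ is. We have $F_n^+\ge F_n^-$ everywhere. On $D_n:=\{\frac1n\le F\le1-\frac1n\}$ we have $F_n^+\ge F+h_t$ and $F_n^-\le F-h_t$. Hence
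\[
 \omega_n:=\int_{D_n}\big(K(F+h_t)-K(F-h_t)\big)\,dx\le\mathcal L(F_n^-)-\mathcal L(F_n^+)=O(n^{-r'}).
\]
For large $n$ and $j\ge1$, the functions $h_{n^{-s}}$ and $h_{(2^jn)^{-s}}$ agree on $D_{2^jn}\setminus D_{2^{j-1}n}$. Therefore $\omega(n^{-s})\le\sum_{j\ge0}\omega_{2^jn}=O(n^{-r'})$. As $\omega$ is nondecreasing, $\gamma_*\ge r'/s$. Now let $s\downarrow r$.
\end{proof}

Ordinary SLLNs for L-statistics of ergodic data are known from \cite{ABD,GH}. Under $\alpha$-mixing, \cite{Z} obtains rates for regular quantiles and an ordinary SLLN for untrimmed L-functionals. Theorem \ref{thm:L} gives the exact range of exponents, also when $K$ and $F$ are singular.

\begin{example}\label{ex:L}
If $K(v)=1-(1-v)^b$ and $1-F(x)=x^{-q}$ for $x\ge1$, where $1/q<b\le1$, then $\gamma_*=b-1/q$. For $b=1$ this agrees with \cite{Rio95}. For the $y$-quantile, $\omega(t)=F^\leftarrow(y+t)-F^\leftarrow(y-t)$ for small $t$. If both $K$ and $F^\leftarrow$ are the Cantor function, then $\gamma_*=\log2/\log3$.
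\end{example}

\subsection{Law-invariant coherent risk measures}

Let $\rho$ be a real-valued law-invariant coherent risk measure on $L^p$, $1\le p<\infty$, over an atomless probability space. As in \cite{Z}, $\rho$ is increasing, and $\mathcal R$ is the induced functional on distribution functions.

\begin{theorem}
Let $\int|x|^q\,dF<\infty$ for some $q>p$, and let $\gamma>0$. Then Theorem \ref{thm:hoelder}(i) holds for $\mathcal R$ if and only if, for some $F$-weight $\phi$, $\mathcal R$ is H\"older of every order below $\gamma$ along all $\phi$-bounded sequences. This is always the case for $\gamma=1/p-1/q$.
\end{theorem}

\begin{proof}
It suffices to verify (\ref{apriori}), for all $G,H\in\FF\cup\{F\}$, with $\psi(x)=1+|x|^q$ and $\delta=1/p-1/q$. A finite monotone convex functional on $L^p$ is continuous \cite{RS}, so the sublinear functional $\rho$ is Lipschitz. Thus
\[
 |\mathcal R(G)-\mathcal R(H)|^p\le C\int_0^1|G^\leftarrow-H^\leftarrow|^p\,du\le Cp\,2^{p-1}\int_\R|x|^{p-1}|G-H|\,dx,
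\]
where we used $|a-b|^p\le p\,2^{p-1}|\int_a^b|x|^{p-1}dx|$. As $|G(x)-H(x)|\le\min\{\|G-H\|_\infty,M|x|^{-q}\}$, the last integral is $O(\|G-H\|_\infty^{1-p/q})$.
\end{proof}

The exponent $1/p-1/q$ cannot be increased for all $\rho$ and $F$ at once. This follows from Example \ref{ex:L} with $b$ near $1/p$ and tail index near $q$. Strong consistency for ergodic data is known from \cite[Theorem 2.6]{KSZ14}.

\subsection{V-functionals}

Let $g:S^2\to[0,\infty)$ be Borel, symmetric and nondecreasing in each argument. Put $g_G(x):=\int g(x,y)\,dG(y)$ and $\mathcal V(G):=\int g_G\,dG$. Assume $\mathcal V(F)<\infty$, and let $q_*:=\sup\{q\ge1:\int g_F^q\,dF<\infty\}$.

\begin{theorem}\label{thm:V}
\begin{itemize}
\item[(i)] Let $q_*<\infty$, $r\in(0,\frac12)$ and $r'>0$. Then $n^{r'}|\mathcal V(\widehat F_n)-\mathcal V(F)|\to0$ $\pr$-a.s.\ for every sequence in $\M_r$ if and only if $r'\le r(1-1/q_*)$.
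\item[(ii)] The SLLN holds for every stationary $\beta$-mixing sequence if and only if $g(x,y)\le\phi(x)\phi(y)$ on $S^2$ for some $F$-weight $\phi$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) For sufficiency, let $1<q<q_*$ and $b(x):=1-F(x-)$. By monotonicity, $g(x,y)b(y)\le g_F(x)\le Cb(x)^{-1/q}$. A geometric mean of this bound and its mirror image gives, for small $\eta>0$,
\[
 g(x,y)\le C\,b(x)^{-1/q-\eta}\,b(y)^{\eta-1}.
\]
Let $\phi:=b^{\eta-1}$ and $q':=(1-\eta)/(1/q+\eta)>1$. If $\int\phi\,dG\le M$, the nondecreasing function $h:=g_G+g_F$ satisfies $\int h^{q'}d(G+F)\le C_M$. With $t:=\|G-F\|_\infty$ we obtain
\[
 |\mathcal V(G)-\mathcal V(F)|=\Big|\int h\,d(G-F)\Big|\le\int_0^\infty\min\{t,C_Mz^{-q'}\}\,dz=O(t^{1-1/q'}),
\]
and $q'$ can be taken arbitrarily close to $q_*$.

For necessity, fix $s\in(r,1)$. Obtain $G_n$ from $F^{[n]}$ by moving its $\lceil n^{1-s}\rceil$ largest points to $x_0:=F^\leftarrow(\frac12)$. Both sequences are admissible in Theorem \ref{thm:mz}(iii). Put $k(u,v):=g(F^\leftarrow(1-u),F^\leftarrow(1-v))$. Comparing the double sums term by term gives, for large $n$,
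\[
 I_n:=\int_{1/n}^{n^{-s}}\!\int_{1/n}^1k\,dv\,du\le\mathcal V(F^{[n]})-\mathcal V(G_n)+4n^{-s}g_F(x_0)=O(n^{-\min\{r',s\}}).
\]
By symmetry, the integral of $k$ over $\{\min\{u,v\}<1/n\}$ is at most $2\sum_{j\ge1}I_{2^jn}$. Hence
\[
 t\,g_F(F^\leftarrow(1-t))\le\int_0^t\!\int_0^1k\,dv\,du=O(t^{\min\{r'/s,1\}}).
\]
This gives $1/q_*\le1-\min\{r'/s,1\}$. Since $q_*<\infty$, the claim follows as $s\downarrow r$.

(ii) Suppose the product bound holds. The functional with kernel $\min\{g,M^2\}$ is Lipschitz for $\|\cdot\|_\infty$, and it differs from $\mathcal V(G)$ by at most $2\int\phi\,dG\int_{\{\phi>M\}}\phi\,dG$. The ergodic theorem therefore yields the SLLN.

Conversely, take $\phi$ from Theorem \ref{thm:slln}. There is $\delta\in(0,\frac12)$ such that $\mathcal V(G)\le\mathcal V(F)+1$ for all $G\in\FF$ with $\|G-F\|_\infty\le3\delta$ and $\int\phi\,dG\le2\int\phi\,dF+1$. Given $x,y\in S$, choose rationals $a,a'$ with $a\phi(x),a'\phi(y)\in[\delta/2,\delta]$. For large $n$ the bound applies to $G:=(1-a-a')F^{[n]}+a\eins_{[x,\infty)}+a'\eins_{[y,\infty)}$. Since $\mathcal V(G)\ge aa'g(x,y)$, we get $g(x,y)\le4\delta^{-2}(\mathcal V(F)+1)\phi(x)\phi(y)$.
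\end{proof}

MZ-SLLNs for general kernels under $\beta$-mixing are given in \cite{DS}. For monotone kernels, part (i) shows that only the moments of the projection $g_F$ matter. Domination by an integrable product is the hypothesis used in \cite{ABD}, and part (ii) shows that for monotone kernels it is necessary.

\section{Proof of Theorem \ref{thm:mz}}\label{sec:p1}

The idea behind (ii)$\Rightarrow$(iii) is as follows. Call an empirical distribution function near $F$ bad if $T$ is too small there. If no weight excludes the bad functions, then suitable averages of them have a left tail comparable to that of $F$. Their smallest points can then be inserted as rare blocks into a stationary sequence without changing the marginal. By monotonicity, the rest of the sample does not have to reproduce a bad function. It only has to lie to the left of it.

\subsection{Auxiliary results, Part I}

We need the following Glivenko--Cantelli rate. Its exponent is that of \cite{Berbee,Rio95} for sums and of \cite{Yu} for convergence in probability under $\beta$-mixing. The proof combines a standard martingale approximation with the random signs used by Rio \cite{Rio00}.

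\begin{lemma}\label{lem:gc}
If $(X_i)$ is stationary and $\alpha(n)=O(n^{-\vartheta})$ with $0<\vartheta<1$, then $\|\widehat F_n-F\|_\infty=O(n^{-s})$ $\pr$-a.s.\ for every $s\in(0,\vartheta/(1+\vartheta))$.
\end{lemma}

\begin{proof}
The randomized quantile transformation preserves the mixing coefficients, so we may assume that $F$ is uniform. For Borel $f$ with $|f|\le1$, put $Z_k(f):=\sum_{i\le k}(f(X_i)-\ex f(X_1))$. We claim that, with $C$ independent of $f$,
\begin{equation}\label{scalar}
 \pr\big[\max_{k\le n}|Z_k(f)|>x\big]\le Cnx^{-1-\vartheta},\qquad8\le x\le n.
\end{equation}
Split the sum into block sums $B_j$ of length $q:=\lfloor x/4\rfloor$. An incomplete block contributes at most $x/2$. Let $B_j':=\ex[B_j|B_{j-2},B_{j-4},\ldots]$. The covariance inequality $|\mathrm{Cov}(\xi,\zeta)|\le4\alpha\|\xi\|_\infty\|\zeta\|_\infty$ gives
\[
 \ex B_j^2=O(q^{2-\vartheta}),\qquad\ex|B_j'|=\mathrm{Cov}(B_j,\mathrm{sgn}\,B_j')\le8q\alpha(q).
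\]
Apply Markov's inequality to $\sum_j|B_j'|$ at level $x/4$. Apply Doob's inequality at level $x/8$ to the two martingales formed by the $B_j-B_j'$ with odd and with even $j$. This proves (\ref{scalar}).

Now take $f=\sum_I\pm\eins_I$ with independent random signs, where $I$ runs through the dyadic intervals of length $2^{-l}$. For fixed data, $k$ and $I$, we have $|Z_k(f)|\ge|Z_k(\eins_I)|$ with probability at least $\frac12$. Hence (\ref{scalar}) holds, with constant $2C$, for $\max_{k\le n}\max_I|Z_k(\eins_I)|$.

For $k\le n=2^N$, the quantity $k\|\widehat F_k-F\|_\infty$ is at most $1$ plus the sum of these maxima over $l=1,\ldots,N$. Choose $x=2^{N(1-s)}/N$. Since $(1-s)(1+\vartheta)>1$, the Borel--Cantelli lemma finishes the proof.
\end{proof}

The weight will come from a separation argument of the kind used in change-of-density theorems \cite{Maurey}.

\begin{lemma}\label{lem:dual}
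For subsets $\B_1\supset\B_2\supset\cdots$ of $\FF$, at least one of the following holds.
\begin{itemize}
\item[(a)] There is a nonincreasing $F$-weight $\phi$ with $\inf_{G\in\B_N}\int\phi\,dG\to\infty$, where $\inf\emptyset:=\infty$.
\item[(b)] There is $C<\infty$ such that the convex hull of each $\B_N$ contains some $H\le CF$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume that no $\B_N$ is empty. Let $S_j:=\{x\in S:F(x)\le2^{-j}\}$ and $v(G):=(2^j\int_{S_j}dG)_{j\ge0}$. For $G\in\FF$ only finitely many entries are nonzero, so $v(G)\in c_0$. Also, $\|v(H)\|_\infty\le C$ implies $H\le2CF$.

If (b) fails, then for each $k$ there is $N_k$ such that the convex hull of $v(\B_{N_k})$ misses the open ball of radius $4^k$ in $c_0$. The Hahn--Banach theorem gives $y\in\ell^1$ with $\|y\|_1=1$ and $\langle y,v(G)\rangle\ge4^k$ on $\B_{N_k}$. The nonincreasing function $\phi_k:=\sum_j|y_j|2^j\eins_{S_j}$ thus satisfies $\int\phi_k\,dG\ge4^k$ on $\B_{N_k}$. Moreover $\int\phi_k\,dF\le1$, because $\int_{S_j}dF\le2^{-j}$. So (a) holds with $\phi:=1+\sum_k2^{-k}\phi_k$.
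\end{proof}

\subsection{Auxiliary results, Part II}

The next lemma is the main step. Renewal chains with long holding times are a familiar source of counterexamples under mixing; see \cite{DMR}. Here they serve to empty the right tail, while additional blocks prescribe the left tail.

\begin{lemma}\label{lem:constr}
Let $\sigma\in(0,\frac12)$, and let $(\eps_n)$ be a positive nonincreasing null sequence with $n^\sigma\eps_n$ nondecreasing. Let $\A_n\subset\{G\in\FF_n:\|G-F\|_\infty\le\eps_n\}$, and suppose that the sets $\B_N:=\bigcup_{n\ge N}\A_n$ satisfy Lemma \ref{lem:dual}(b). Then there is a stationary $\beta$-mixing sequence with marginal $F$ such that, with positive probability, for infinitely many $n$ we have $\widehat F_n\ge G$ for some $G\in\A_n$. If $\eps_n=n^{-\sigma}$, this sequence has $\beta(n)=O(n^{-\sigma/(1-\sigma)})$.
\end{lemma}

\begin{proof}
Both $n\eps_n$ and $n\eps_n^2$ increase to infinity. Throughout, $\kappa\in(0,\frac1{10})$ is a small constant depending only on $\sigma$ and on the constant $C$ in (b).

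\emph{Step 1: stages.} Choose $N_1$ with $\eps_{N_1}\le\frac1{10}$ and $N_1\eps_{N_1}\ge1$. Given $N_k$, condition (b) provides a finite index set $J_k$ and, for $j\in J_k$, numbers $p_j>0$, $n_j\ge N_k$ and functions $G_j\in\A_{n_j}$ with
\begin{equation}\label{stage}
 \sum_{j\in J_k}p_j=1,\qquad\sum_{j\in J_k}p_jG_j\le CF.
\end{equation}
We take the sets $J_k$ disjoint. Let $x_{j,1}\le\cdots\le x_{j,n_j}$ be the points of $G_j$, and put $m_j:=\lceil4n_j\eps_{n_j}\rceil\le5n_j\eps_{n_j}\le n_j/2$. Choose $N_{k+1}$ so large that, for all $j\in J_1\cup\cdots\cup J_k$,
\begin{equation}\label{sparse}
 \eps_{N_{k+1}}\le\eps_{n_j}/2,\qquad N_{k+1}\eps_{N_{k+1}}^2\ge2n_j\eps_{n_j}^2,\qquad\eps_{N_{k+1}}\le2^{-k}F(x_{j,1}).
\end{equation}
Summing geometric series over the stages, we get for every $n$
\begin{equation}\label{geom}
 \sum_{j:\,n_j\ge n}p_j\eps_{n_j}\le2\eps_n,\qquad\sum_{j:\,n_j<n}p_jn_j\eps_{n_j}^2\le2n\eps_n^2 .
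\end{equation}

\emph{Step 2: a measure on words.} A word $w$ is a finite string of letters from $(0,1)$, of length $|w|$. We define a measure $\mu$ on words, each labeled with a type and a scale.

A word of \emph{type $j$} has the form $(VF(x_{j,1}),\ldots,VF(x_{j,m_j}))$ with $V$ uniform on $[\frac14,\frac12]$. These words have scale $n_j$ and total mass $\kappa p_j/n_j$. Let $f$ be the density of the letter measure $\int\sum_{i\le|w|}\delta_{w_i}\,\mu(dw)$ of all these types together. We claim that $f\le\frac12$.

The density of $VF(x)$ at $u$ is at most $(2/u)\eins_{\{F(x)\le4u\}}$. By (\ref{stage}) and $m_j/n_j\le5\eps_{N_k}$, stage $k$ contributes at most $(2\kappa/u)\min\{4Cu,5\eps_{N_k}\}$ to $f(u)$. It contributes nothing unless $F(x_{j,1})\le4u$ for some $j\in J_k$. If $k$ is the first such stage, then $\eps_{N_{l+1}}\le2^{-l}4u$ for all $l\ge k$ by (\ref{sparse}). Thus $f\le(8C+40)\kappa\le\frac12$ for small $\kappa$.

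We complete $\mu$ with \emph{constant words} $(u,\ldots,u)$ of length $\ell(u)$, with intensity $(1-f(u))\,du/\ell(u)$. For $u\le1-2\eps_{N_1}$, the length is $1$ and the scale is $0$. For $u\in(1-2\eps_i,1-2\eps_{i+1}]$ with $i\ge N_1$, the length is $\lceil\kappa i\eps_i\rceil$ and the scale is $i$. The letter measure of $\mu$ is now Lebesgue measure on $(0,1)$. In particular $\int|w|\,d\mu=1$, and $\mu$ has total mass $\Lambda\in(0,1]$.

For $n\ge N_1$, let $W_n$ be the set of words of scale at least $n$. Letters exceeding $1-2\eps_n$ occur only in words of $W_n$. With $c_\sigma:=50+2/(1-2\sigma)$ we have
\begin{equation}\label{words}
 \int_{W_n}|w|\,d\mu\le3\eps_n,\qquad\mu(W_n)\le\frac3{\kappa n},\qquad\int_{W_n^c}|w|^2\,d\mu\le1+c_\sigma\kappa\,n\eps_n^2 .
\end{equation}
Indeed, by (\ref{geom}) the first integral is at most $2\eps_n+10\kappa\eps_n$. The second bound follows since $|w|\ge\kappa n\eps_n$ on $W_n$. In the last integral, the types $j$ contribute at most $50\kappa n\eps_n^2$ by (\ref{geom}). Since $\eps_i-\eps_{i+1}\le\eps_i/i$ and $\eps_i\le(n/i)^\sigma\eps_n$ for $i\le n$, the constant words contribute at most
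\[
 1+2\kappa\sum_{i<n}(\eps_i-\eps_{i+1})\,i\eps_i\le1+2\kappa\sum_{i<n}\eps_i^2\le1+\frac{2\kappa\,n\eps_n^2}{1-2\sigma}.
\]

\emph{Step 3: the stationary sequence.} Consider the following Markov chain $(Y_i)_{i\ge0}$ on words, with kernel $P$. If $|Y_i|\ge2$, delete the first letter. If $|Y_i|=1$, draw a fresh word from $\mu/\Lambda$. We start from the invariant law $\pi:=\int\sum_{i\le|w|}\delta_{(w_i,\ldots,w_{|w|})}\,\mu(dw)$. The first letter $U_i$ of $Y_i$ is then uniform, and $X_i:=F^\leftarrow(U_i)$ is stationary with marginal $F$.

The mixing rate follows from the classical coupling argument; cf.\ \cite{Pitman}. Let $\nu_i$ be the law of the chain $i$ steps after a fresh draw, so that $P^n(y,\cdot)=\nu_{n-|y|}$ for $n\ge|y|$. The chain $(|Y_i|)$ is irreducible and positive recurrent on $\N$. It is aperiodic, because words of length one have positive mass. Two independent copies started from $1$ and $2$ therefore reach $(1,1)$ at a time $\tau$ of finite mean. Using the same words afterwards gives $\|\nu_{i+1}-\nu_i\|_{\rm TV}\le\ex[\tau]/(i+2)$. By telescoping,
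\[
 \|P^n(y,\cdot)-P^n(y',\cdot)\|_{\rm TV}\le c\min\{1,(|y|+|y'|)/n\}.
\]
By the Markov property, $\beta(n)$ is at most the $\pi\otimes\pi$-integral of the left-hand side. So
\[
 \beta(n)\le2c\int|w|\min\{1,|w|/n\}\,d\mu\le2c\,\Big(3\eps_i+\frac{1+c_\sigma i\eps_i^2}{n}\Big)\qquad\text{for all }i\ge N_1 .
\]
Thus $\beta(n)\to0$. For $\eps_i=i^{-\sigma}$, the choice $i=\lceil n^{1/(1-\sigma)}\rceil$ gives the stated rate.

\emph{Step 4: realizing one $G_j$.} From now on we condition on the event $\{|Y_0|=1\}$, which has probability $\Lambda>0$. Then $U_1,U_2,\ldots$ is a concatenation of independent words with law $\mu/\Lambda$. We generate these words as the successive arrivals of a Poisson process with intensity $ds\otimes\mu$, $s\ge0$.

Fix $j$, and write $n=n_j$, $m=m_j$, $\eps=\eps_n$. Call words in $W_n$ \emph{long} and all others \emph{short}. Let $R(t)$ be the number of letters exceeding $t$ in the short words arriving during $[0,n]$. Step 2 shows that
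\begin{equation}\label{means}
 \ex R(0)\ge n(1-3\eps),\qquad\ex R(t)\le n(1-t-2\eps)^+,\qquad R(1-2\eps)=0.
\end{equation}
Moreover, with a universal constant $c_1$,
\begin{equation}\label{fluct}
 \ex\sup_{t\in[0,1]}|R(t)-\ex R(t)|\le c_1\Big(n\int_{W_n^c}|w|^2\,d\mu\Big)^{1/2}\le c_1\,n\eps\,\Big(\frac1{n\eps^2}+c_\sigma\kappa\Big)^{1/2}.
\end{equation}
The first inequality is the usual bound for monotone processes, and we recall its proof. Subtracting an independent copy of $R$ gives $\sum_w\xi_wh_w(t)$. Here $w$ runs through a Poisson process of doubled intensity, the $\xi_w$ are independent signs, and $h_w(t)$ counts the letters of $w$ exceeding $t$. Given the words, monotonicity of the $h_w$ yields
\[
 \sum_w(h_w(t)-h_w(t'))^2\le|\theta(t)-\theta(t')|,
\]
where $\theta:=\sum_w|w|h_w$ takes values in $[0,\Sigma]$ and $\Sigma:=\sum_w|w|^2$. The covering numbers at radius $\delta$ are thus at most $1+\Sigma/\delta^2$, and the sum vanishes at $t=1$. Dudley's entropy bound \cite[Corollary 2.2.8]{VW} shows that the conditional mean of the supremum is $O(\Sigma^{1/2})$. Jensen's inequality gives (\ref{fluct}).

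Let $E_j$ be the event that the following three statements hold.
\begin{itemize}
\item[(E1)] Exactly one long word arrives during $[0,n]$. It has type $j$ and arrives during $[0,n/4]$.
\item[(E2)] The short words arriving during $[0,n/4]$ have at most $n/2$ letters in total.
\item[(E3)] $\sup_t|R(t)-\ex R(t)|\le n\eps$.
\end{itemize}
By (\ref{words}), (E1) has probability $\frac14\kappa p_je^{-n\mu(W_n)}\ge\frac14\kappa p_je^{-3/\kappa}$, and it is independent of the short words. By Markov's inequality, (E2) fails with probability at most $\frac12$. By (\ref{fluct}), (E3) fails with probability at most $\frac14$ if $\kappa$ is small and $j$ belongs to a sufficiently late stage. For such $j$,
\begin{equation}\label{Ej}
 \pr[E_j]\ge c_2p_j,\qquad c_2:=\kappa e^{-3/\kappa}/16 .
\end{equation}

We claim that $\widehat F_n\ge G_j$ on $E_j$. The words arriving during $[0,n]$ have $R(0)+m\ge n(1-4\eps)+m\ge n$ letters, so they contain $U_1,\ldots,U_n$. By (E1), (E2) and $m\le n/2$, the whole word of type $j$ lies among these first $n$ letters. Its $i$th letter is at most $F(x_{j,i})$, so the corresponding observation is at most $x_{j,i}$. This proves $\widehat F_n(x)\ge G_j(x)$ for $x<x_{j,m}$. For $x\ge x_{j,m}$, only short words produce observations above $x$. Then (\ref{means}) and (E3) give
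\[
 1-\widehat F_n(x)\le R(F(x))/n\le(1-F(x)-\eps)^+\le1-G_j(x).
\]

\emph{Step 5: conclusion.} The event $E_j$ requires a word of type $j$ to arrive during $[0,n_j]$. These arrival events are independent for different $j$ and have probabilities at most $p_j$. Hence $Q_k:=\sum_{j\in J_k}\eins_{E_j}$ satisfies $\ex Q_k^2\le2$. For large $k$, (\ref{Ej}) gives $\ex Q_k\ge c_2$, so $\pr[Q_k>0]\ge c_2^2/2$ by the Cauchy--Schwarz inequality. Therefore $Q_k>0$ for infinitely many $k$ with probability at least $c_2^2/2$. Since $N_k\to\infty$, the lemma follows.
\end{proof}

\subsection{Completion of the proof of Theorem \ref{thm:mz}}\label{sec:completion}

By the ergodic theorem, $(\widehat F_n)$ is a.s.\ $\phi$-bounded for every stationary sequence and every $F$-weight $\phi$. This gives (iii)$\Rightarrow$(iv). Since $r<\frac12$, we may take $\vartheta<1$ in the definition of $\M_r$, and then Lemma \ref{lem:gc} gives (iv)$\Rightarrow$(i). The implication (i)$\Rightarrow$(ii) follows from $\alpha(n)\le\beta(n)$.

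Assume (ii). For rational $\sigma\in(r,\frac12)$ and $\eta>0$, put
\[
 \A_n:=\big\{G\in\FF_n:\ \|G-F\|_\infty\le n^{-\sigma},\ a_n(T(G)-T(F))\le-\eta\big\},
\]
and $\B_N:=\bigcup_{n\ge N}\A_n$. Suppose Lemma \ref{lem:dual}(b) holds. Lemma \ref{lem:constr} and the monotonicity of $T$ then give a sequence for which, with positive probability, $a_n(T(\widehat F_n)-T(F))\le-\eta$ infinitely often. Its $\beta$-mixing exponent is $\sigma/(1-\sigma)>r/(1-r)$, contradicting (ii). So Lemma \ref{lem:dual}(a) holds with some $F$-weight $\phi_{\sigma,\eta}$. Merge these weights into one weight $\phi_-$.

Let $(F_n)$ be as in (iii) and $\phi_-$-bounded, and choose $\sigma<s$. For every $\eta$ and all large $n$, we have $\|F_n-F\|_\infty\le n^{-\sigma}$ and $F_n\notin\A_n$. Thus $\liminf_na_n(T(F_n)-T(F))\ge0$.

Replacing the observations by their negatives and $T$ by $-T$ preserves all assumptions. This yields an $F$-weight $\phi_+$ which ensures $\limsup_na_n(T(F_n)-T(F))\le0$. Hence (iii) holds with $\phi:=\phi_-+\phi_+$.\qed

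\section{Proof of Theorem \ref{thm:hoelder}}\label{sec:p2}

Assume (ii). A sequence as in Theorem \ref{thm:mz}(iii) has polynomial size once the terms equal to $F$ are discarded. So $|T(F_n)-T(F)|=O(n^{-s\gamma'})$, and we can choose $\gamma'<\gamma$ with $s\gamma'>r\gamma$. This proves (i).

Assume (i). For each rational $r\in(0,\frac12)$, Theorem \ref{thm:mz} with $a_n=n^{r\gamma}$ provides a weight. Merge these weights into $\phi$. Let $(F_k)$ be $\phi$-bounded and of polynomial size, and suppose that $|T(F_k)-T(F)|/t_k^{\gamma'}\to\infty$ along a subsequence.

Replace $n_k$ by its least multiple exceeding $t_k^{-3}$. Along a further subsequence, $n_k$ is strictly increasing and $\log(1/t_k)/\log n_k$ tends to some $\sigma\in(0,\frac13]$. Choose a rational $r$ with $\sigma\gamma'/\gamma<r<\sigma$. Place $F_k$ at index $n_k$, and $F^{[n]}$ at all other indices $n$. The resulting sequence is admissible in Theorem \ref{thm:mz}(iii). Therefore $|T(F_k)-T(F)|=o(n_k^{-r\gamma})=o(t_k^{\gamma'})$, a contradiction. This proves (ii).

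Finally, assume (ii) and (\ref{apriori}), and let $(F_k)$ be any $(\phi+\psi)$-bounded sequence with $0<t_k\to0$. Put $G_k:=F_k^{[n_k]}$, where $n_k:=\lceil t_k^{-A}\rceil$ and $A:=\max\{1,\gamma/\delta\}$. Then $\|G_k-F_k\|_\infty\le t_k^A/2$, so $\|G_k-F\|_\infty\in[t_k/2,3t_k/2]$. The sequence $(G_k)$ is $(\phi+\psi)$-bounded and of polynomial size. Hence $|T(G_k)-T(F)|=O(t_k^{\gamma'})$ by (ii), while $|T(G_k)-T(F_k)|=O(t_k^\gamma)$ by (\ref{apriori}).\qed

\section{Proof of Theorem \ref{thm:slln}}\label{sec:p3}

The implication (iii)$\Rightarrow$(i) follows from the ergodic theorem and the Glivenko--Cantelli theorem for ergodic sequences. Since $\beta$-mixing implies ergodicity, (i)$\Rightarrow$(ii).

Assume (ii). For rational $\eta>0$, put
\[
 \B_N:=\{G\in\FF:\ \|G-F\|_\infty\le1/N,\ T(G)\le T(F)-\eta\}.
\]
Suppose Lemma \ref{lem:dual}(b) holds. The $N$th convex combination involves finitely many functions. They lie in a common $\FF_{n_N}$, and we can take $n_N$ strictly increasing. Let $\A_{n_N}$ consist of these functions, let all other $\A_n$ be empty, and set
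\[
 \eps_n:=\sup_N\,N^{-1}\min\{1,(n_N/n)^{1/4}\}.
\]
This is a nonincreasing null sequence, $n^{1/4}\eps_n$ is nondecreasing, and $\eps_{n_N}\ge1/N$. Lemma \ref{lem:constr} now gives a $\beta$-mixing sequence for which, with positive probability, $T(\widehat F_n)\le T(F)-\eta$ infinitely often. This contradicts (ii).

So Lemma \ref{lem:dual}(a) holds for every $\eta$. After merging the weights, $\liminf_kT(F_k)\ge T(F)$ for every sequence as in (iii). The upper bound follows by reflection, as in Section \ref{sec:completion}.\qed

\begin{thebibliography}{99}\small
\bibitem{ABD} Aaronson, J., Burton, R., Dehling, H., Gilat, D., Hill, T. and Weiss, B. (1996). Strong laws for L- and U-statistics. \emph{Trans. Amer. Math. Soc.} 348, 2845--2866.
\bibitem{Berbee} Berbee, H. (1987). Convergence rates in the strong law for bounded mixing sequences. \emph{Probab. Theory Related Fields} 74, 255--270.
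\bibitem{DM} Dedecker, J. and Merlev\`ede, F. (2023). Almost sure invariance principle for the Kantorovich distance between the empirical and the marginal distributions of strong mixing sequences. arXiv:2301.05512.
\bibitem{DS} Dehling, H. and Sharipov, O. (2009). Marcinkiewicz--Zygmund strong laws for U-statistics of weakly dependent observations. \emph{Statist. Probab. Lett.} 79, 2028--2036.
\bibitem{DL} Donoho, D. and Liu, R. (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19, 633--667.
\bibitem{DMR} Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 30, 63--82.
\bibitem{GH} Gilat, D. and Helmers, R. (1997). On strong laws for generalized L-statistics with dependent data. \emph{Comment. Math. Univ. Carolin.} 38, 187--192.
\bibitem{Hampel} Hampel, F. (1971). A general qualitative definition of robustness. \emph{Ann. Math. Statist.} 42, 1887--1896.
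\bibitem{KSZ14} Kr\"atschmer, V., Schied, A. and Z\"ahle, H. (2014). Comparative and qualitative robustness for law-invariant risk measures. \emph{Finance Stoch.} 18, 271--295.
\bibitem{KSZ15} Kr\"atschmer, V., Schied, A. and Z\"ahle, H. (2015). Quasi-Hadamard differentiability of general risk functionals and its application. \emph{Stat. Risk Model.} 32, 25--47.
\bibitem{Maurey} Maurey, B. (1974). Th\'eor\`emes de factorisation pour les op\'erateurs lin\'eaires \`a valeurs dans les espaces $L^p$. \emph{Ast\'erisque} 11.
\bibitem{Pitman} Pitman, J. (1974). Uniform rates of convergence for Markov chain transition probabilities. \emph{Z. Wahrsch. Verw. Gebiete} 29, 193--227.
\bibitem{Rio95} Rio, E. (1995). A maximal inequality and dependent Marcinkiewicz--Zygmund strong laws. \emph{Ann. Probab.} 23, 918--937.
\bibitem{Rio00} Rio, E. (2000). \emph{Th\'eorie asymptotique des processus al\'eatoires faiblement d\'ependants}. Springer, Berlin.
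\bibitem{RS} Ruszczy\'nski, A. and Shapiro, A. (2006). Optimization of convex risk functions. \emph{Math. Oper. Res.} 31, 433--452.
\bibitem{VW} van der Vaart, A. and Wellner, J. (1996). \emph{Weak Convergence and Empirical Processes}. Springer, New York.
\bibitem{Yu} Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. \emph{Ann. Probab.} 22, 94--116.
\bibitem{Z} Z\"ahle, H. (2013). Marcinkiewicz--Zygmund and ordinary strong laws for empirical distribution functions and plug-in estimators. arXiv:1301.0726.
\bibitem{Z15} Z\"ahle, H. (2015). Qualitative robustness of statistical functionals under strong mixing. \emph{Bernoulli} 21, 1412--1434.
\end{thebibliography}

\end{document}
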